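# LP RELAXATIONS FOR POLYNOMIAL PROGRAMMING: THE CONSTRAINTS THAT GIVE CONVERGENCE FOR EVERY OBJECTIVE

Claude

*Autonomous unpublished manuscript*

We study the LP relaxations obtained by multiplying together the constraints of a polynomial program with a nonempty compact feasible set. Lasserre (2002) proved that they converge when the constraints are linear. For arbitrary polynomial constraints, with no redundant constraint added, we prove that they converge for every polynomial objective if and only if four independent geometric conditions hold. We also determine when every objective is solved exactly at some finite level. For concave constraints with rational coefficients, the convergence criterion is decidable.

*Key words.* Global optimization, LP relaxations, Archimedean semirings, real algebraic geometry.

**1. Introduction.** Linearizing products of constraints, as in Sherali and Adams (1990), is a standard way to bound a nonconvex problem from below. Let $g_1,\dots,g_m\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, and assume throughout that
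$$K:=\{x\in\mathbb R^n \mid g_i(x)\ge 0,\ i=1,\dots,m\}$$
is nonempty and compact. Equalities are written as pairs of inequalities. For $f\in\mathbb R[x]$, put $p^*(f):=\min_K f$. By LP duality, the relaxation of level $\delta$ has the value
$$\rho_\delta(f):=\sup\Big\{\rho \;\Big|\; f-\rho=\sum_{|\alpha|\le\delta}b_\alpha g^\alpha,\ b_\alpha\ge0\Big\},\qquad g^\alpha:=g_1^{\alpha_1}\cdots g_m^{\alpha_m}. \tag{1.1}$$
The supremum is attained unless it is $-\infty$. We write $S$ for the set of all finite sums $\sum b_\alpha g^\alpha$ with $b_\alpha\ge0$.

Lasserre (2002, Theorem 3.1) gave obstructions to exactness, such as an interior minimizer. Using Handelman (1988), he also proved that $\rho_\delta(f)\uparrow p^*(f)$ when the $g_i$ are linear. He showed by an example that convergence may fail for nonlinear constraints.

Later work restores convergence by enlarging the list of constraints. Lasserre (2005) adds the $1-g_i$ after scaling, assuming that the $g_i$ generate $\mathbb R[x]$. Kuryatnikova et al. (2024) add the inequalities of an enclosing box, and Schmüdgen and Schötz (2022) add finitely many squares. Degree bounds for the first two hierarchies are given by Heijmans-Kuryatnikova et al. (2026).

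In each case, the additions make $S$ Archimedean, so that the theorem of Krivine (1964) applies. The Archimedean property is also necessary, but it only restates that the relaxations are eventually bounded for each objective. It does not say which constraints behave in this way. For SDP relaxations, that question was answered by Schmüdgen (1991) and by Jacobi and Prestel (2001). We know of no earlier answer for LP relaxations. We prove the following.

(a) The hierarchy (1.1) converges for every $f$ if and only if conditions (C1)–(C4) of §3.1 hold. They say that $g$ is an embedding, that a complex thickening of $K$ is bounded, that products of constraints separate $K$ from every other complex point, and that every feasible point is the unique nondegenerate maximizer of a product of real powers of its inactive constraints.

(b) The hierarchy is finitely exact for every $f$ if and only if, in addition, the active constraints at each feasible point have no other common complex zero and have positively spanning gradients.

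(c) For concave constraints with rational coefficients, the criterion in (a) is decidable. For general constraints, it is not semi-algebraic in the coefficients.

The main work is the sufficiency in (a), and it borrows several ideas. Einsiedler and Tuncel (2001) used initial ideals to find polynomials with nonnegative coefficients in an ideal. We combine this idea with Handelman's (1985) extension of Pólya's theorem. The plan of first obtaining a multiplier and then removing it appears in the proof of Schmüdgen's theorem by Berr and Wörmann (2001). Squares are not available here, so we remove the multiplier by complex analysis. That step uses the classical construction of peak functions from a Cousin problem. It also uses a coefficient estimate in the spirit of the eventual positivity theorems of De Angelis (2003) and Tan and To (2018).

**2. Univariate constraints.** Three different obstructions already occur when $K$ is an interval.

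PROPOSITION 2.1. *For each of the following pairs $(g_1,g_2)$, one has $\rho_\delta(-x)=-\infty$ for all $\delta$:*
$$\text{(i) } \big(9+8x-x^2,\ 9-8x-x^2\big);\qquad \text{(ii) } \big(x,\ (1-x)(1+x^2)\big);\qquad \text{(iii) } \big(x,\ 1-x^2-x^3\big).$$

PROOF. Suppose that $N-x=\sum b_{kl}g_1^kg_2^l$ with $b_{kl}\ge0$. In (i), the product $g_1^kg_2^l$ has leading term $(-x^2)^{k+l}$, so the sum has even degree. In (ii), evaluation at $1$ and at $\mathrm i=\sqrt{-1}$ gives $N=\operatorname{Re}\sum b_{k0}\mathrm i^k\le\sum b_{k0}=N-1$. In (iii), every product has a nonnegative derivative at $0$. □

The first obstruction lies at infinity, the second at a complex point, and the third at a feasible point. We now show that, once the $g_i$ generate $\mathbb R[x]$, every failure is of one of these three kinds.

**3. Multivariate polynomials.** For $y\in\mathbb C^m$, let $|y|$ be the vector of moduli. Inequalities between vectors are coordinatewise, and $0^0=1$. For a symmetric matrix $H$, we write $H[\xi]:=\xi^TH\xi$. Put $M_\alpha:=\max_Kg^\alpha$, and let $I(x)$ be the set of active constraints at $x\in K$.

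**3.1. The criterion.** For $x\in K$, let $\Lambda(x)$ be the convex set of vectors $\lambda>0$ in $\mathbb R^m$ such that
$$\sum_i\lambda_i\nabla g_i(x)=0, \tag{3.1}$$
$$\sum_{i\notin I(x)}\lambda_i\frac{(\nabla g_i(x)\cdot v)^2}{g_i(x)}>\sum_i\lambda_i\nabla^2g_i(x)[v]\quad\text{if } v\ne0,\ \nabla g_i(x)\cdot v=0\ \ \forall i\in I(x), \tag{3.2}$$
$$\sum_{i\notin I(x)}\lambda_ig_i(x)\log\frac{g_i(x')}{g_i(x)}<0\qquad\forall x'\in K\setminus\{x\}, \tag{3.3}$$
where $\log0=-\infty$. With $\omega_i:=\lambda_ig_i(x)$, condition (3.3) says that $x$ is the only maximizer of $g^\omega$ on $K$. Conditions (3.1) and (3.2) are the KKT conditions with strict complementarity and the second-order sufficient condition for maximizing $\log g^\omega$.

The four conditions are as follows.

- **(C1)** The $g_i$ generate $\mathbb R[x]$ as a unital $\mathbb R$-algebra.
- **(C2)** For some $\epsilon>0$, the set $K_\epsilon:=\{z\in\mathbb C^n : |\operatorname{Im}g_i(z)|\le\epsilon\operatorname{Re}g_i(z)\ \forall i\}$ is bounded.
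- **(C3)** For every $z\in\mathbb C^n\setminus K$, there is $\alpha\in\mathbb N^m$ with $|g(z)^\alpha|>M_\alpha$.
- **(C4)** $\Lambda(x)\neq\varnothing$ for every $x\in K$.

THEOREM 3.1. *Let $K$ be nonempty and compact.*

(a) *The following are equivalent:*

(i) *$\rho_\delta(f)\uparrow p^*(f)$ for every $f\in\mathbb R[x]$;*

(ii) *each of the $2n$ objectives $\pm x_j$ has $\rho_\delta>-\infty$ for some $\delta$;*

(iii) *conditions* (C1)–(C4) *hold.*

(b) *Every $f\in\mathbb R[x]$ has $\rho_\delta(f)=p^*(f)$ for some $\delta$ if and only if* (C1)–(C4) *hold and, at each $x\in K$, the active constraints have no common zero in $\mathbb C^n$ other than $x$ and their gradients at $x$ positively span $\mathbb R^n$.*

The proof occupies §§3.2–3.5. A *semiring* $T$ in a commutative $\mathbb R$-algebra $A$ is a subset that contains $\mathbb R_+$ and is closed under sums and products. It is *Archimedean* if each $a\in A$ has $N\pm a\in T$ for some $N$. It suffices to check this on generators of $A$. Krivine's theorem states that an Archimedean $T$ contains every $a$ such that $\chi(a)>0$ for all homomorphisms $\chi:A\to\mathbb R$ that are nonnegative on $T$. See Schmüdgen and Schötz (2022, Lemma 2.4 and Theorem 3.3) for both facts.

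Thus (i) implies (ii), (ii) implies that $S$ is Archimedean, and this implies (i). These implications are classical. What has to be proved in (a) is that $S$ is Archimedean if and only if (C1)–(C4) hold.

Under (C1), fix a real polynomial map $\gamma$ with $\gamma(g(x))=x$. Then $g$ and its Jacobian $Dg(x)$ are injective. Put
$$e(y):=y-g(\gamma(y)),\qquad V:=g(\mathbb C^n)=\{e=0\},\qquad Y:=g(K)=V\cap\mathbb R^m_+,$$
$$\Delta:=\{y\in\mathbb C^m : |y^\alpha|\le M_\alpha\ \ \forall\alpha\in\mathbb N^m\}.$$
The set $\Delta$ is compact. Its defining inequalities extend to real exponents $\omega\ge0$, by rational approximation with the same support.

We use the following observation several times. Let $\Psi$ be a real polynomial that is constant on $V$, and let $y=g(x)\in Y$ and $\lambda=\nabla\Psi(y)$. Differentiating $\Psi\circ g$ twice shows that (3.1) holds and that (3.2) is equivalent to
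$$\nabla^2\Psi(y)[\xi]+\sum_{i\notin I(x)}\frac{\lambda_i\xi_i^2}{y_i}>0\quad\text{for all nonzero }\xi\in\operatorname{range}Dg(x)\text{ vanishing on }I(x). \tag{3.4}$$

**3.2. Necessity.** Let $S$ be Archimedean. Then (C1) is clear. Since $N-\sum g_i\in S$ for some $N>0$, there is a polynomial $h=\sum c_\alpha y^\alpha$ with $h(g)=1$, with all $c_\alpha\ge0$, and with positive coefficients on $y_1,\dots,y_m$. Let $d$ be its degree.

If $d\arctan\epsilon\le\pi/3$ and $z\in K_\epsilon$, then $1=\operatorname{Re}h(g(z))\ge\frac12h(|g(z)|)$. This bounds $g(z)$, and hence $z=\gamma(g(z))$. So (C2) holds.

Let $y=g(z)\in\Delta$. Each term of $h^k$ is at most $1$ on $Y$, and hence at $|y|$. So $h(|y|)^k\le(kd+1)^m$ for all $k$, which gives $h(|y|)\le1=\operatorname{Re}h(y)$. This forces $y^\alpha\ge0$ whenever $c_\alpha>0$. Hence $y\ge0$ and $z\in K$, which proves (C3).

Finally, let $y=g(x)\in Y$ and $\lambda:=\nabla h(y)>0$. For $\xi$ as in (3.4), write $\xi_i=y_i\theta_i$. With $\Psi=h$, the left side of (3.4) equals $\sum c_\alpha y^\alpha(\alpha\cdot\theta)^2$. This is positive because of the linear terms of $h$.

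For (3.3), let $y'\in Y\setminus\{y\}$. We may assume $y'_i>0$ for $i\notin I(x)$. Put $\theta_i=\log(y_i'/y_i)$ for these $i$, and $\theta_i=0$ otherwise. Then $y'^\alpha\ge y^\alpha(1+\alpha\cdot\theta)$ for all $\alpha$, strictly for at least one unit vector $\alpha$. Summing with weights $c_\alpha$ gives $1>1+\sum\lambda_iy_i\theta_i$. So (C4) holds.

**3.3. Behavior at infinity.** In this subsection, assume (C1) and (C2). Let $\mathcal I:=\{q\in\mathbb R[y] \mid q(g)=0\}$, whose complex zero set is $V$. For $J\subseteq\{1,\dots,m\}$, let $\mathcal I_J\subseteq\mathbb R[y_J]$ be the ideal obtained by setting $y_i=0$ for $i\notin J$. Its zero set is $V_J:=V\cap\mathbb C^J$. For $w\in\mathbb Z^J$, let $\operatorname{in}_wq$ be the sum of the terms of $q$ whose exponents $\alpha$ maximize $w\cdot\alpha$.

LEMMA 3.2. *If $w\in\mathbb Z^J$ has a positive entry and $t\in\mathbb R^J$ satisfies $t>0$, then $(\operatorname{in}_wq)(t)\ne0$ for some $q\in\mathcal I_J$.*

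PROOF. We use the usual degeneration argument of tropical geometry. Suppose that all these initial forms vanish at $t$. Taking real and imaginary parts shows that the same holds for the complexified ideal. Let $X$ be the Zariski closure of
$$X^\circ:=\{((\tau^{w_i}y_i)_{i\in J},\tau) \mid y\in V_J,\ \tau\in\mathbb C\setminus\{0\}\}.$$

Let a polynomial $F$ vanish on $X$, and write $F((\tau^{w_i}y_i)_i,\tau)=\sum_j\tau^jF_j(y)$. Each $F_j$ vanishes on $V_J$, so some power of it lies in the complexified ideal. Therefore $\operatorname{in}_wF_j$ vanishes at $t$. The part of $F(y,0)$ of weight $j$ is either $0$ or $\operatorname{in}_wF_j$, so $F(t,0)=0$. Thus $(t,0)\in X$.

The function $\tau$ is nonconstant on an irreducible component of $X$ through $(t,0)$, and hence is an open map on it. So $(t,0)$ is a limit of points of $X$ with $\tau$ real and positive. These points lie in $X^\circ$. They give points of $V_J$ with $y_i=\tau^{-w_i}(t_i+o(1))$ as $\tau\downarrow0$. Such points are unbounded, and for every $\epsilon>0$ they eventually lie in $g(K_\epsilon)$. This contradicts (C2). □

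Let $q^\sharp$ denote $q$ with its coefficients replaced by their absolute values, and put $\sigma(y):=1+\sum y_i$.

LEMMA 3.3. *There are a finite set $\mathcal Q\subset\mathcal I$ and constants $c,R>0$ such that*
$$\max_{q\in\mathcal Q}\frac{|q(y)|}{1+q^\sharp(y)}\ge c\qquad\text{whenever } y\ge0,\ \sigma(y)\ge R.$$

PROOF. Each $\mathcal I_J$ contains a finite set $\mathcal Q_J$ of nonzero polynomials whose initial forms generate the ideal $(\operatorname{in}_wq : q\in\mathcal I_J)$, simultaneously for all $w$. One obtains it by dehomogenizing a universal Gröbner basis of the homogenized ideal (Maclagan and Sturmfels 2015, §§2.5–2.6). Let $\mathcal Q_*\subset\mathcal I$ consist of one lift of each member of each $\mathcal Q_J$.

Suppose that the assertion fails for $\mathcal Q=\sigma^k\mathcal Q_*$, $c=1/k$, $R=k$, for every $k$. Then there are points $y^k\ge0$ with $\sigma_k:=\sigma(y^k)\ge k$ and
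$$|q(y^k)|\le\big(\sigma_k^{-k}+q^\sharp(y^k)\big)/k\qquad\forall q\in\mathcal Q_*.$$
Pass to a subsequence on which each $\log y^k_i/\log\sigma_k$ converges in $[-\infty,1]$. Let $J$ be the set of indices with a finite limit. At least one limit equals $1$.

At $y^k$, a monomial involving a variable outside $J$ is $O(\sigma_k^{-N})$ for every $N$. A monomial in $y_J$ is eventually at least some fixed power of $\sigma_k^{-1}$. Hence
$$q(y_J^k)/q^\sharp(y_J^k)\to0\qquad\forall q\in\mathcal Q_J. \tag{3.5}$$

Let $D\subset\mathbb Z^J$ consist of the unit vectors and all differences of exponents occurring in $\mathcal Q_J$. We may assume that $d\cdot\log y^k_J$ converges in $[-\infty,\infty]$ for each $d\in D$. Let $E$ be the span of those $d$ with a finite limit. The orthogonal projection of $\log y_J^k$ on $E$ converges, say to $\log t$.

For large $k$, the projection on $E^\perp$ has, with each remaining $d$, a scalar product of the same sign as the infinite limit. As $E^\perp$ is a rational subspace, some integer vector $w\in E^\perp$ has these signs too. In particular, $w$ has a positive entry.

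Divide the numerator and denominator in (3.5) by a monomial of $\operatorname{in}_wq$. The limit is then seen to be $(\operatorname{in}_wq)(t)/(\operatorname{in}_wq)^\sharp(t)$. So all initial forms of $\mathcal I_J$ vanish at $t$, contrary to Lemma 3.2. □

PROPOSITION 3.4. *Under* (C1) *and* (C2), *there are $u\in1+S$ and $R_0>0$ with $(R_0-g_i)u\in S$ for all $i$.*

PROOF. With the data of Lemma 3.3, put
$$p:=\prod_{q\in\mathcal Q}(1+q^\sharp)^2,\qquad P:=\sigma p,\qquad Q:=(2R-\sigma)p+\frac{2P}{c^2}\sum_{q\in\mathcal Q}\frac{q^2}{(1+q^\sharp)^2}.$$
Then $Q$ is a polynomial whose monomials all occur in $P$. Moreover, $Q/P\ge1$ on $\mathbb R^m_+$, as one sees by separating the cases $\sigma\le R$ and $\sigma\ge R$. By Handelman (1985), some $P^kQ$ has nonnegative coefficients. We include the argument.

Consider the functions $r_\beta=y^\beta/P$, for $\beta$ an exponent of $P$. Since $\sum P_\beta r_\beta=1$, they generate an Archimedean semiring in the algebra $\mathbb R[r_\beta]$. Let $\chi$ be a homomorphism that is nonnegative on this semiring. Put $B:=\{\beta \mid \chi(r_\beta)>0\}$ and $\hat\beta:=(1,\beta)$.

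Every integer relation $\sum n_\beta\hat\beta=0$ gives a binomial identity among the $\chi(r_\beta)$. It follows that $\log\chi(r_\beta)=a\cdot\hat\beta$ on $B$, for some $a=(a_0,\dots,a_m)$. It also follows that in no such relation are the coefficients outside $B$ nonnegative and not all zero. By Gordan's alternative, some $w$ has $w\cdot\hat\beta=0$ on $B$ and $w\cdot\hat\beta<0$ outside $B$.

At $y_i=e^{a_i+sw_i}$, we then have $r_\beta(y)\to\chi(r_\beta)$ as $s\to\infty$. Hence $\chi(Q/P)\ge1$. Krivine's theorem puts $Q/P$ in the semiring, and clearing denominators proves the claim.

Substituting $y=g$ gives $(2R-\sigma(g))u\in S$, where $u:=p(g)P(g)^k\in1+S$. Take $R_0=2R$. □

**3.4. Approximation near the feasible set.** In this subsection, assume (C1) and (C4). For $\lambda>0$ and $y,y'\ge0$, let
$$\ell(\lambda,y,y'):=\sum_{i:\,y_i>0}\lambda_iy_i\log(y'_i/y_i)\in[-\infty,\infty).$$
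This function is jointly upper semicontinuous. Taylor's formula for $a\mapsto a\log(a/b)$ at $a=b$ gives
$$\ell(\lambda,y,y')\le\lambda\cdot(y'-y)-\sum_{i:\,y_i\ne y_i'}\frac{\lambda_i(y_i'-y_i)^2}{2\max(y_i,y_i')}. \tag{3.6}$$

Call a real analytic function $\Psi$ *admissible at* $y\ge0$ if $\nabla\Psi(y)>0$ and, for some $\eta>0$,
$$H_\eta:=\nabla^2\Psi(y)+\operatorname{diag}\big(\partial_i\Psi(y)/(y_i+\eta)\big)\succ0.$$
This is an open condition. For $y\in Y$ and a polynomial $\Psi\in\mathcal I$, it implies (3.4).

LEMMA 3.5. *Let $\Psi_k\to\Psi$ be polynomials in $\mathcal I$ of bounded degree. Let $\Psi$ be admissible at $y=g(x)\in Y$, with $\nabla\Psi(y)\in\Lambda(x)$. Let $y^k\ge0$ satisfy $y^k\to y$ and $\Psi_k(y^k)\ge0$. Then, for large $k$,*
$$\ell(\nabla\Psi_k(y^k),y^k,y')<0\qquad\forall y'\in Y\setminus\{y^k\}.$$

PROOF. Otherwise, along a subsequence, there are points $y^k+d^k\in Y$ with $d^k\ne0$ at which the value $\ell_k$ is nonnegative. Upper semicontinuity, compactness of $Y$, and (3.3) force $d^k\to0$. Taylor's formula and (3.6) now give
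$$0\ge\Psi_k(y^k+d^k)-\Psi_k(y^k)\ge\ell_k+\tfrac12H_\eta[d^k]+o(\|d^k\|_2^2).$$
The right side is positive for large $k$, a contradiction. □

LEMMA 3.6. *There is $\Psi\in\mathcal I$ such that, for all $x\in K$, $\Psi$ is admissible at $g(x)$ and $\nabla\Psi(g(x))\in\Lambda(x)$.*

PROOF. The matrix $\Pi(x):=De(g(x))^T$ is a projection onto $\ker Dg(x)^T$. Also, $\ker De(g(x))=\operatorname{range}Dg(x)$. For a polynomial map $\mu:\mathbb R^n\to\mathbb R^m$ and $A\geq0$, put
$$\Psi_{\mu,A}(y):=\mu(\gamma(y))\cdot e(y)+A\sum_ie_i(y)^2\in\mathcal I.$$
Its gradient at $g(x)$ is $\Pi(x)\mu(x)$.

Suppose that $\Pi(x)\mu(x)\in\Lambda(x)$ on a compact set $C\subseteq K$. We claim that $\Psi_{\mu,A}$ is admissible on $g(C)$ for large $A$. Otherwise, let $A\to\infty$ and $\eta=1/A$, and choose points of $C$ and unit vectors at which $H_\eta$ is nonpositive. Let $(x,\xi)$ be a limit point. The Hessian of $\Psi_{\mu,0}$ is bounded on $Y$, and the other terms of $H_\eta$ are nonnegative. Hence $De(g(x))\xi=0$, the vector $\xi$ vanishes on $I(x)$, and (3.4) fails for $\Psi_{\mu,0}$. This contradicts (3.2).

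Next, the set $O:=\{(x,\mu)\in K\times\mathbb R^m \mid \Pi(x)\mu\in\Lambda(x)\}$ is open in $K\times\mathbb R^m$. Indeed, let $(x^k,\mu^k)\to(x,\mu)\in O$, and fix $A$ by the claim with $C=\{x\}$. For large $k$, the polynomial $\Psi_{\mu^k,A}$ is admissible at $g(x^k)$. This gives positivity, (3.1), and (3.2) for $\Pi(x^k)\mu^k$. Lemma 3.5 gives (3.3).

The fibers of $O$ over $K$ are convex, and they are nonempty by (C4). A partition of unity gives a continuous map $\mu$ on $K$ with graph in $O$. By the Weierstrass theorem, we may take $\mu$ polynomial. Now apply the claim with $C=K$. □

LEMMA 3.7. *If $\Psi$ is admissible at $y^0\ge0$, there is $c>0$ such that, for all $z\in\mathbb C^m$ near $y^0$,*
$$\operatorname{Re}\Psi(z)\le\Psi(|z|)-c\sum_i(|z_i|-\operatorname{Re}z_i).$$

PROOF. Write $z-|z|=-a+\mathrm ib$, so that $a\ge0$ and $a_i^2+b_i^2=2|z_i|a_i$. Put $\lambda=\nabla\Psi(y^0)$. As $z\to y^0$, Taylor's formula at $|z|$ gives
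$$\operatorname{Re}\Psi(z)-\Psi(|z|)=-\lambda\cdot a-\tfrac12\nabla^2\Psi(y^0)[b]+o\Big(\sum a_i\Big).$$
For some $\kappa>0$ and all $z$ near $y^0$, we have $b_i^2\le2(1-\kappa)(y_i^0+\eta)a_i$. So the right side is at most $-\kappa\lambda\cdot a-\frac12H_\eta[b]+o(\sum a_i)$. □

LEMMA 3.8. *There is a function $\Phi$, holomorphic near $\Delta$ and real at real points, such that $\Phi\circ g=0$ on a complex neighborhood of $K$, $\Phi$ is admissible on $Y$, and $\operatorname{Re}\Phi<0$ on $\Delta\setminus Y$.*

PROOF. Take $\Psi$ from Lemma 3.6. Let $z\in\Delta$ be sufficiently close to $Y$, with $\operatorname{Re}\Psi(z)\ge0$, and put $y=|z|$. Lemma 3.7 gives $\Psi(y)\ge0$. If $y\notin Y$, then Lemma 3.5 gives $\max_Kg^\omega<y^\omega$ for $\omega_i=y_i\partial_i\Psi(y)$, contrary to $z\in\Delta$. So $y\in Y$ and $\Psi(y)=0$, and Lemma 3.7 forces $z=y$.

Hence $Y$ has a bounded open neighborhood $U$, invariant under conjugation, with
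$$\operatorname{Re}\Psi<0\quad\text{on }(\overline U\cap\Delta)\setminus Y. \tag{3.7}$$

The sets $\Omega_j:=\{z : |z^\alpha|<M_\alpha+1/j,\ 1\le|\alpha|\le j\}$ form a neighborhood basis of $\Delta$. Each is a union of polydiscs centered at $0$. Each is also a polynomial polyhedron, and hence a domain of holomorphy. By (3.7), some $\Omega=\Omega_j$ misses the compact set $\partial U\cap\{\Psi=0\}$. Then $Z:=\Omega\cap U\cap\{\Psi=0\}$ is closed in $\Omega$, and $Z\cap\Delta=Y$.

The first Cousin problem is solvable on a domain of holomorphy (Hörmander 1990, §5.5). Apply this to the cover of $\Omega$ by $\Omega\setminus Z$ and $\Omega\cap U$. We obtain holomorphic functions $F$ and $G$ on these respective sets, with $F=1/\Psi+G$ on their intersection. Averaging with their conjugate reflections makes them real at real points.

By (3.7) and compactness, $\operatorname{Re}F$ is bounded above on $\Delta\setminus Y$. Choose $N$ larger than this bound and larger than $\max_YG$. Define
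$$\Phi:=\frac1{F-N}\ \text{ near }\Delta\setminus Y,\qquad\Phi:=\frac{\Psi}{1+(G-N)\Psi}\ \text{ near }Y.$$
The two definitions agree where both apply. The first gives $\operatorname{Re}\Phi<0$ on $\Delta\setminus Y$, and the second gives $\Phi\circ g=0$ near $K$. On $Y$,
$$\nabla\Phi=\nabla\Psi,\qquad\nabla^2\Phi=\nabla^2\Psi+2(N-G)\nabla\Psi\nabla\Psi^T,$$
so $\Phi$ is admissible there. □

PROPOSITION 3.9. *Under* (C1) *and* (C4), *every polynomial $b$ that is positive on $K$ is a uniform limit of elements of $S$ on some neighborhood of $K$ in $\mathbb C^n$.*

PROOF. On a set $\Omega_j$ contained in the domain of $\Phi$, expand
$$b(\gamma(y))e^{k\Phi(y)}=\sum_\alpha c_{k\alpha}y^\alpha,\qquad c_{k\alpha}\in\mathbb R.$$
On a fixed complex neighborhood of $K$, we then have $b=\sum_\alpha c_{k\alpha}g^\alpha$ for every $k$, with absolute and uniform convergence. We claim that, for some integer $l\geq1$,
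$$k\ge l,\quad c_{k\alpha}<0,\quad\operatorname{dist}(z,K)<1/l\quad\Longrightarrow\quad|c_{k\alpha}g(z)^\alpha|\le e^{-(k+|\alpha|)/l}. \tag{3.8}$$
Given (3.8), the terms with negative coefficients contribute $O(e^{-k/l})$. Deleting them and truncating the remaining series proves the proposition.

Suppose that (3.8) fails for every $l$, and choose a counterexample $(k,\alpha,z)$ for each $l$. Along a subsequence,
$$g(z)\to y^0\in Y,\qquad (k,\alpha)/(k+|\alpha|)\to(s,\omega).$$
We shall show that $c_{k\alpha}>0$ along a further subsequence, which is a contradiction.

*Step 1: a bound on tori.* There is $c>0$ such that, for $r\ge0$ near $y^0$ and $\theta\in[-\pi,\pi]^m$,
$$\operatorname{Re}\Phi(re^{\mathrm i\theta})\le\Phi(r)-c\sum_ir_i\theta_i^2, \tag{3.9}$$
where $re^{\mathrm i\theta}$ is formed coordinatewise. For points in a small neighborhood of $y^0$, this is Lemma 3.7. The part of the torus $|y|=y^0$ outside that neighborhood is a compact subset of $\Delta\setminus Y$. There $\operatorname{Re}\Phi<0=\Phi(y^0)$, so the remaining case follows by continuity after decreasing $c$.

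*Step 2: the saddle point.* Fix $r>0$ near $y^0$. Cauchy's estimate and (3.9) give $|c_{k\alpha}|\le Ce^{k\Phi(r)}r^{-\alpha}$. Insert this in the failure of (3.8), take roots of order $k+|\alpha|$, and pass to the upper limit. We obtain
$$r^\omega\le e^{s\Phi(r)}(y^0)^\omega.$$
Thus $\omega_i=0$ whenever $y_i^0=0$. The inequality extends by continuity to $r\ge0$ near $y^0$, and it is an equality at $r=y^0$. Differentiating in the positive coordinates gives $\omega_i=sy_i^0\partial_i\Phi(y^0)$, which therefore holds for all $i$. Since $s+\sum\omega_i=1$, we have $s>0$. Hence $\alpha_i/k\to y_i^0\partial_i\Phi(y^0)$.

The map $r\mapsto(r_i\partial_i\Phi(r))_i$ has an invertible Jacobian at $y^0$. Indeed, a vector $\xi$ in its kernel vanishes wherever $y^0$ does, and satisfies
$$\nabla^2\Phi(y^0)[\xi]+\sum_{y^0_i>0}\partial_i\Phi(y^0)\xi_i^2/y_i^0=0.$$
Admissibility then gives $\xi=0$. By the inverse function theorem, there are points $r\to y^0$ along our sequence with
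$$kr_i\partial_i\Phi(r)=\alpha_i,\qquad i=1,\dots,m. \tag{3.10}$$
In particular, $r\ge0$, and $r_i=0$ only if $\alpha_i=0$. So $r^\alpha>0$.

*Step 3: the sign.* By Cauchy's formula, $c_{k\alpha}$ is a positive multiple of
$$\int_{[-\pi,\pi]^m}b(\gamma(re^{\mathrm i\theta}))\exp\big(k\Phi(re^{\mathrm i\theta})-k\Phi(r)-\mathrm i\alpha\cdot\theta\big)\,d\theta. \tag{3.11}$$
Pass to a subsequence on which $\alpha_i$ is constant for $i$ in a set $J_0$ and tends to infinity for $i$ in its complement $J_1$. For $i\in J_1$, substitute $\theta_i=\phi_i/\sqrt{\alpha_i}$, and discard the positive Jacobian factor. By (3.9) and (3.10), the modulus of the exponential is at most $e^{-c'\|\phi\|_2^2}$, for a fixed $c'>0$.

Fix $\theta_{J_0}$ and $\phi$, and put $\zeta=re^{\mathrm i\theta}-r$. By (3.10),
$$\sqrt k\,\zeta_i\to0\quad(i\in J_0),\qquad\sqrt k\,\zeta_i\to\mathrm i\phi_i\sqrt{y_i^0/\partial_i\Phi(y^0)}\quad(i\in J_1).$$
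The exponent in (3.11) equals
$$\sum_i\alpha_i(e^{\mathrm i\theta_i}-1-\mathrm i\theta_i)+\tfrac k2\nabla^2\Phi(r)[\zeta]+O(k^{-1/2}).$$
It therefore tends to $\sum_{i\in J_0}\alpha_i(e^{\mathrm i\theta_i}-1-\mathrm i\theta_i)-q(\phi)$, where $q$ is a real quadratic form. The bound on the modulus, at $\theta_{J_0}=0$, shows that $q(\phi)\ge c'\|\phi\|_2^2$. By dominated convergence, the rescaled integral tends to
$$b(\gamma(y^0))\prod_{i\in J_0}\frac{2\pi e^{-\alpha_i}\alpha_i^{\alpha_i}}{\alpha_i!}\int_{\mathbb R^{J_1}}e^{-q(\phi)}\,d\phi>0.$$
This contradicts $c_{k\alpha}<0$ and proves (3.8). □

**3.5. Proof of Theorem 3.1.** (a) Assume (C1)–(C4). It remains to show that $S$ is Archimedean. We use (C3) to turn the approximation of Proposition 3.9 into an identity.

Take $u$ and $R_0$ from Proposition 3.4, and put
$$\nu_\alpha:=\inf\{t \mid (t-g^\alpha)u\in S\}.$$
Since $u\geq1$ on $K$, we have $\nu_\alpha\ge M_\alpha$ and $\nu_0=1$. The identity
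$$(tt'-g^{\alpha+\beta})u=t(t'-g^\beta)u+g^\beta(t-g^\alpha)u$$
shows that all $\nu_\alpha$ are finite and that $\nu_{\alpha+\beta}\le\nu_\alpha\nu_\beta$. By (C1),
$$\|a\|:=\inf\Big\{\sum|a_\alpha|\nu_\alpha \;\Big|\; a=\sum a_\alpha g^\alpha\text{ (a finite sum)}\Big\}$$
is a submultiplicative seminorm on $\mathbb C[x]$, with $\|1\|=1$. For $t>\nu_\alpha$, we have $tu\pm g^\alpha\in S$, because $u-1\in S$. Consequently,
$$a\in\mathbb R[x],\quad\|a\|<\tfrac12\quad\Longrightarrow\quad\tfrac12u+a\in S. \tag{3.12}$$

Let $\mathcal B$ be the Banach algebra obtained by factoring out the null ideal and completing. We claim that the joint spectrum of $(x_1,\dots,x_n)$ in $\mathcal B$ is contained in $K$.

The set $T:=\{a\in\mathbb R[x] \mid av\in S\text{ for some }v\in1+S\}$ is a semiring containing all $g_i$ and $R_0-g_i$. So it is Archimedean, and every homomorphism nonnegative on it is evaluation at a point of $K$. For $M>M_\alpha$, Krivine's theorem gives $v\in1+S$ with $(M-g^\alpha)v\in S$. By telescoping, $(M^j-g^{j\alpha})v\in S$ for all $j$. Since all $\nu_\beta$ are finite, some $C$ has $(C-v)u\in S$. Then
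$$(CM^j-g^{j\alpha})u=M^j(C-v)u+(M^j-g^{j\alpha})vu+g^{j\alpha}(v-1)u\in S.$$
Thus $\|g^{j\alpha}\|\le CM^j$. A point $z$ of the joint spectrum satisfies $|a(z)|\le\|a\|$ for every polynomial $a$. It therefore satisfies $|g(z)^\alpha|\le M_\alpha$ for every $\alpha$, and (C3) gives $z\in K$.

For any open set $W$ containing the joint spectrum, the holomorphic functional calculus gives a continuous unital homomorphism from the holomorphic functions on $W$ to $\mathcal B$ that sends the coordinates to the $x_j$ (Gamelin 1969, Chapter III). Hence uniform convergence of polynomials on a complex neighborhood of $K$ implies convergence in $\|\cdot\|$.

Choose $N>\max_Ku$. Proposition 3.9 gives $s\in S$ with $\|N-u-s\|<\frac12$. By (3.12), $2N-u\in S$. Finally,
$$2NR_0-g_i=R_0(2N-u)+(R_0-g_i)u+g_i(u-1)\in S.$$
As the $g_i$ generate $\mathbb R[x]$, the semiring $S$ is Archimedean.

(b) Exactness for every objective means that $S$ contains every polynomial nonnegative on $K$. Assume this. Then (C1)–(C4) hold by (a). Fix $x^*\in K$. As in Lasserre (2002), in an element of $S$ that vanishes at $x^*$, every product with a positive coefficient contains an active constraint. The element therefore vanishes at all common complex zeros of the active constraints, and its gradient at $x^*$ lies in the cone of their gradients.

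Applying this to the $(x_j-x_j^*)^2$ shows that $x^*$ is the only common zero. So $I(x^*)$ determines $x^*$, and $K$ is finite. The polynomials $\pm(x_j-x_j^*)+C\|x-x^*\|_2^2$ are then nonnegative on $K$ for large $C$. This gives positive spanning.

Conversely, assume the stated conditions. Then $K$ is finite and $S$ is Archimedean. Let $\mathfrak m_x$ be the maximal ideal of $x\in K$. The ideal of the active constraints at $x$ contains a power of $\mathfrak m_x$ and spans $\mathfrak m_x/\mathfrak m_x^2$, so it equals $\mathfrak m_x$. The vanishing ideal $\mathfrak a=\prod_{x\in K}\mathfrak m_x$ of $K$ is thus generated by the products $q_1,\dots,q_r\in S$ formed by choosing one active constraint at each point.

By positive spanning, some strictly positive combination of the active constraints at $x$ lies in $\mathfrak m_x^2$. Multiplying these combinations gives $\sum c_jq_j\in\mathfrak a^2$ with all $c_j>0$. So $\sum c_jq_j=\sum a_jq_j$ for some $a_j\in\mathfrak a$. Krivine's theorem gives $c_j/2-a_j\in S$, and therefore
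$$-\tfrac12\sum c_jq_j=\sum(c_j/2-a_j)q_j\in S.$$
Hence $\pm q_j\in S$ for all $j$. Since $\mathbb R[x]=S-S$, we get $\mathfrak a\subseteq S$.

For distinct $x,x'\in K$, some constraint is zero at $x'$ and positive at $x$. So every nonnegative function on $K$ is the restriction of an element of $S$. It follows that every polynomial nonnegative on $K$ lies in $S+\mathfrak a=S$. □

**3.6. Concave constraints and examples.** For concave constraints, the logarithms can be removed from the criterion.

COROLLARY 3.10. *Let the $g_i$ be concave on $\mathbb R^n$, with $K$ nonempty and compact. Then $\rho_\delta(f)\uparrow p^*(f)$ for every $f$ if and only if* (C1) *and* (C2) *hold and, for every $x\in K$:*

(i) *the vectors $\nabla g_1(x),\dots,\nabla g_m(x)$ positively span $\mathbb R^n$;*

(ii) *the only $z\in\mathbb C^n$ with $|g(z)|\le g(x)$ is $z=x$.*

*For rational coefficients, this property is decidable.*

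PROOF. We show that, under (C1), conditions (C3) and (C4) together are equivalent to (i) and (ii).

Assume (C3) and (C4). Then (i) follows from (3.1) and the injectivity of $Dg(x)$. If $|g(z)|\le g(x)$, then $z\in K$ by (C3), and (3.3) at $z$ forces $x=z$.

Conversely, (i) gives $\lambda>0$ satisfying (3.1). Concavity and the injectivity of $Dg(x)$ give (3.2). Concavity also gives $\lambda\cdot(g(x')-g(x))\le0$, so (3.6) yields (3.3).

For (C3), let $g(z)\in\Delta$ and $J=\{i \mid g_i(z)\ne0\}$. The set
$$E:=\{t\in\mathbb R^J \mid \text{some }x\in K\text{ has }e^{t_i}\le g_i(x)\ \forall i\in J\}$$
is nonempty, closed, convex, bounded above, and stable under decreasing coordinates. If it did not contain $\log|g_J(z)|$, some $\omega\ge0$ would strictly separate that point from $E$. Increasing $\omega$ slightly makes it positive and rational, which contradicts $g(z)\in\Delta$. So $|g(z)|\le g(x)$ for some $x\in K$, and (ii) gives $z\in K$.

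Finally, (C1) is a subalgebra membership problem, which is decidable by Gröbner bases. The other conditions are first-order sentences over the reals, which are decidable by the Tarski–Seidenberg theorem. □

REMARK 3.11. For linear constraints, compactness makes some strictly positive combination of the $g_i$ constant, and the conditions of Corollary 3.10 follow at once. This recovers the convergence statement of Lasserre (2002, Theorem 3.1). In his Example 3.4, the point $z=1$ violates (C3). A description made only of ball constraints always violates (C2), as one sees at large imaginary points.

EXAMPLE 3.12. Let $g=(x,P)$, where $P=(1-x)(1-x\cos\varphi+x^2/4)$ and $0<\varphi<\pi$. Then $K=[0,1]$ and (C1) holds. So does (C2), because the leading coefficient of $P$ is negative. All coefficients of
$$-\log P=\sum_{k\ge1}(1+2^{1-k}\cos k\varphi)\,x^k/k$$
are positive, and $1$ is a simple root of $P$. Hence
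$$P'<0\ \text{ on }[0,1],\qquad(x\,d/dx)^2\log P<0\ \text{ on }(0,1). \tag{3.13}$$
These inequalities give $(-P'(x),1)\in\Lambda(x)$, so (C4) holds.

Let $g(z)\in\Delta$, so that $r:=|z|\le1$. If $0<r<1$, the product $g^\omega$ that is maximal at $r$ gives $|P(z)|\le P(r)$, and the series forces $z=r$. If $r=1$, then $|P(z)|\le\max_Kx^kP\to0$, so $z=1$. Thus (C3) holds, and the hierarchy converges for every objective.

Nevertheless, $\rho_\delta(-x)=-\infty$ for $\delta\le\pi/\varphi$. Indeed, evaluating a certificate at the root $2e^{\mathrm i\varphi}$ of $P$ and taking imaginary parts would give
$$-2\sin\varphi=\sum_{k\le\delta}b_{k0}2^k\sin k\varphi\ge0.$$
So even for two univariate constraints of degree at most three, condition (ii) of Theorem 3.1(a) cannot be tested at a fixed level.

EXAMPLE 3.13. None of (C1)–(C4) follows from the other three. The constraints $\pm(x^2-2x)$ and $\pm(x^3-3x)$ have $0$ as their only common complex zero, and they satisfy (C2)–(C4). All their derivatives vanish at $1$, so (C1) fails. For each pair in Proposition 2.1, we check three conditions. The fourth then fails by Theorem 3.1.

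Pair (i) is concave, has $g_1-g_2=16x$, and satisfies Corollary 3.10(i). Suppose that $|g(z)|\le g(x)$ with $x\in K=[-1,1]$. Since $g_i(x)\le16$, the numbers $d_i=g_i(z)-g_i(x)$ satisfy $\operatorname{Re}d_i\le-|d_i|^2/32$. With $\lambda=(4+x,4-x)/8$, we have
$$\sum\lambda_id_i=-(z-x)^2,\qquad\sum\lambda_i|d_i|^2\ge\lambda_1\lambda_2|d_1-d_2|^2\ge60|z-x|^2.$$
Hence $z=x$. By the proof of Corollary 3.10, only (C2) fails.

Pairs (ii) and (iii) satisfy (C1) and (C2) as in Example 3.12. Pair (ii) satisfies (3.13), so only (C3) fails. For pair (iii), the argument of §3.2 with $h=y_2+y_1^2+y_1^3$ proves (C3), so only (C4) fails.

EXAMPLE 3.14. Let $q=x(x-1)(x-2)$ and $a,b,c,d>1$. Take the constraints $\pm q$, $\pm xq$, $\pm x^2q$, $p_1$, $p_2$. Here $p_1$ and $p_2$ have degree at most two, and $(p_1,p_2)$ takes the values $(1/a,b)$, $(1,1)$, $(c,1/d)$ at $0,1,2$.

Then $K_\epsilon=K=\{0,1,2\}$, and (C2) and (C3) hold. So does (C1), because the generated algebra contains the ideal $(q)$ and $p_1$ separates $K$. The multipliers of $\pm q$ can always be chosen to satisfy (3.1), and (3.2) is vacuous.

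It remains that each point of $K$ be the unique maximizer of some $p_1^{\omega_1}p_2^{\omega_2}$ with $\omega>0$. This is always true at $0$ and $2$. Considering the point $1$, we find that the hierarchy converges for every objective exactly when
$$\log b\,\log c<\log a\,\log d.$$
This condition is not semi-algebraic: for $a=b^{\sqrt2}$, it reads $c<d^{\sqrt2}$. So no criterion that is semi-algebraic in the coefficients can replace (C1)–(C4) in general.

**4. Conclusion.** On a nonempty compact feasible set, convergence of the LP relaxations for all objectives is decided by the geometry of the constraint map at feasible points, at complex points, and at infinity. When one of the four conditions fails, some coordinate objective has an unbounded relaxation at every level. The criterion concerns all objectives at once, so a particular objective may still be solved when it fails. Describing those objectives, and bounding the first level at which the relaxations become bounded, are not addressed here.

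## References

Berr, R., T. Wörmann. 2001. Positive polynomials on compact sets. *Manuscripta Math.* **104** 135–143.

De Angelis, V. 2003. Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Internat. J. Math. Math. Sci.* **2003**(16) 1003–1025.

Einsiedler, M., S. Tuncel. 2001. When does a polynomial ideal contain a positive polynomial? *J. Pure Appl. Algebra* **164** 149–152.

Gamelin, T. W. 1969. *Uniform Algebras.* Prentice-Hall, Englewood Cliffs, NJ.

Handelman, D. 1985. Positive polynomials and product type actions of compact groups. *Mem. Amer. Math. Soc.* **54**(320).

———. 1988. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. Math.* **132** 35–62.

Heijmans-Kuryatnikova, O., J. C. Vera, L. F. Zuluaga. 2026. Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821.

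Hörmander, L. 1990. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.

Jacobi, T., A. Prestel. 2001. Distinguished representations of strictly positive polynomials. *J. Reine Angew. Math.* **532** 223–235.

Krivine, J.-L. 1964. Anneaux préordonnés. *J. Analyse Math.* **12** 307–326.

Kuryatnikova, O., J. C. Vera, L. F. Zuluaga. 2024. Reducing nonnegativity over general semialgebraic sets to nonnegativity over simple sets. *SIAM J. Optim.* **34**.

Lasserre, J. B. 2002. Semidefinite programming vs. LP relaxations for polynomial programming. *Math. Oper. Res.* **27** 347–360.

———. 2005. Polynomial programming: LP-relaxations also converge. *SIAM J. Optim.* **15** 383–393.

Maclagan, D., B. Sturmfels. 2015. *Introduction to Tropical Geometry.* American Mathematical Society, Providence, RI.

Schmüdgen, K. 1991. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* **289** 203–206.

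———, M. Schötz. 2022. Positivstellensätze for semirings. arXiv:2207.02748.

Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3** 411–430.

Tan, C., W.-K. To. 2018. Characterization of polynomials whose large powers have all positive coefficients. *Proc. Amer. Math. Soc.* **146**. arXiv:1701.02040.
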